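# One-Shot Conformal CBF and CLF Controllers via Robust Density Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conformal prediction (CP) bound on the model error can lose its validity once it is used to synthesize a control barrier function (CBF) or control Lyapunov function (CLF) policy. The existing remedy recalibrates after every policy update and needs a known sensitivity constant. We show that one calibration suffices for smooth deterministic control-affine systems whose initial state has a bounded density, provided that the score includes the divergence of the model error and the policy admits a robust density function. A single CP bound then controls, for all such policies at once and with no time horizon, the probability of failing to reach a goal set safely. With independently sampled states, a priori bounds on the error and its divergence enter only linearly. If the error is additive and noise can be injected in every state direction during calibration, no a priori constant is needed.

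We also prove a converse for additive errors, smooth policies and domains, positive continuous densities, and $d\ge3$ states. In the limit of a loose divergence bound and small risk, and for all but countably many margins, our method uses the optimal number of sampled states, including the leading constant. In the same setting, the usual norm score needs order $L^{d-1}$ samples against $L$-Lipschitz errors, while ours needs order $L$ whenever a robust density function exists.

## I. Introduction

Robust CBFs and CLFs turn a bound on the error of a learned model into a safe or stabilizing policy, usually through a quadratic program (QP) [2]. Hsu and Tsukamoto [3] proposed to obtain this bound from data with CP.

Mirzaeedodangeh, Shekhtman, Matni, and Lindemann [1] observed that this argument is circular. The bound determines the policy, and the policy determines the trajectories on which the bound must hold. They gave an example in which the resulting controller is unsafe almost surely, and they restored validity by recalibrating after each policy update. Their transfer step needs a known sensitivity constant. Their bound on it grows exponentially with the horizon, and their convergence result requires it to be below $1/3$.

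This leaves a basic question open: can one calibrate once and then synthesize a policy, and how much data does that take? We approach it by tracking volumes instead of pairs of trajectories. A CP bound says that the model is poor only on a small set. A closed loop can drive much probability into a small set only by compressing volume, and compression can itself be calibrated. Our contributions are:

- We show that one CP bound on the model error and its divergence certifies every policy that admits a robust density function, including policies chosen after calibration (Theorem 1).
- For additive errors and noise in every state direction, we remove all a priori constants. The data are then only model errors along one batch of noisy trajectories (Theorem 2).
- Under the regularity conditions of Assumption 3, we find the asymptotically exact number of sampled states that any valid test needs. It is given by a convex program over density functions (Theorem 3).
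- Under the same conditions, we show that no smooth policy, however large its margin, avoids the curse of dimensionality with the norm score (Theorem 4).

The price of calibrating once is coverage: the calibration data must reach the region that the density function occupies. For policies that compress volume strongly, the required sample size is large.

### A. Related work

*Conformal prediction and policy-induced shifts.* The iterative methods in [1], [4], [5] and the equilibrium analysis in [6] assume a sensitivity bound. Conformal policy control [7] instead uses likelihood ratios of randomized policies, which do not exist for distinct deterministic policies. Anytime-valid certification of margins is studied in [8], and certificates for a replacement controller from expert trajectories in [9]. We use neither a sensitivity bound nor a likelihood ratio for the deployed policy.

*Density functions.* Density functions are due to Rantzer [10], and Lemma 2 adapts his argument. Their convexity for synthesis was developed in [11] and their use for safety and reachability in [12]. A converse theorem for known dynamics appears in [13], and data-driven synthesis for parametric models in [14]. Our contribution is their distribution-free calibration and its optimality. The smoothing step in our converse follows the pattern of converse Lyapunov theorems for differential inclusions [15].

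*Conditions that fail on small sets.* Almost Lyapunov functions [16] tolerate violations on sets that are too small to contain a tube around a trajectory. The divergence of an error field also appears in the analysis of probability flow equations [17]. The idea that curves avoid sets of small capacity or small boundary goes back to Fuglede [18] and Aizenman [19]. We combine it with the observation that CP on noisy trajectories bounds a capacity.

## II. Problem formulation

Let $x\in\mathbb R^d$, $u\in\mathcal U\subseteq\mathbb R^m$, and $u_0:=1$. The dynamics are

$$\dot x=f(x,u)=\hat f(x,u)+\varepsilon(x,u),\qquad \hat f=\sum_{i=0}^m u_i\hat f_i(x),\qquad \varepsilon=\sum_{i\in\mathcal I}u_i\varepsilon_i(x). \tag{1}$$

The fields $\hat f_i$ and the index set $\mathcal I\subseteq\{0,\dots,m\}$ are known, and the fields $\varepsilon_i$ are unknown. All fields are smooth. The error is *additive* if $\mathcal I=\{0\}$.

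Let $\mathcal C$ be a compact safe set, $\mathcal G\subset\operatorname{int}\mathcal C$ a closed goal set, and $\Omega:=\operatorname{int}\mathcal C\setminus\mathcal G$. The initial state has a bounded density $\mu$ on $\operatorname{int}\mathcal C$. We use the same symbol for a density and its measure.

A policy is a Lipschitz map $\pi:\bar\Omega\to\mathcal U$, and we set $\pi_0:=1$. Its nominal and true closed loops are $\hat F(x):=\hat f(x,\pi(x))$ and $F(x):=f(x,\pi(x))$. Let $\mathcal A\subseteq\Omega$ contain the initial states whose true trajectory reaches $\partial\mathcal C$ before $\mathcal G$, or remains in $\Omega$ forever. Define

$$\operatorname{Risk}(\pi):=\mu(\mathcal A).$$

This combines safety and convergence up to the arrival in $\mathcal G$, without a time horizon.

### A. Robust Control Barrier and Control Lyapunov Functions

For continuously differentiable $h$ and $V$, rates $\gamma,c>0$, and a margin $r$, the constraints used in [1], [3] are

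$$\langle\nabla h,\hat F\rangle+\gamma h\ge r\|\nabla h\|, \tag{2}$$

$$\langle\nabla V,\hat F\rangle+cV\le -r\|\nabla V\|. \tag{3}$$

They certify a trajectory only if $\|\varepsilon\|\le r$ along all of it. This event depends on the policy, which causes the circularity.

### B. A Policy-Independent Nonconformity Score

We use the score

$$s(x):=\max_{i\in\mathcal I}\ \max\{\|\varepsilon_i(x)\|,\ |\operatorname{div}\varepsilon_i(x)|\}. \tag{4}$$

For a mechanical system whose unknown forces depend only on position, the divergences vanish and only the norms remain. We calibrate with the following standard result.

**Lemma 1** (Calibration-conditional CP [20]). *Let $S,S^{(1)},\dots,S^{(n)}$ be i.i.d. real random variables, and let $r$ be the $k$th smallest of $S^{(1)},\dots,S^{(n)}$. Let $\beta,\delta\in(0,1)$ satisfy $\mathbb P(\operatorname{Bin}(n,\beta)\le n-k)\le\delta$. Then $\mathbb P(S>r\mid r)\le\beta$ with probability at least $1-\delta$.*

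We fix such $k,\beta,\delta$ throughout. For $k=n$, one can take $\beta=\ln(1/\delta)/n$.

## III. One-Shot Calibration via Robust Density Functions

### A. Robust Density Functions

**Definition 1** (Robust density function). Let $\pi$ be a policy, and let $\rho:\bar\Omega\to\mathbb R_{\ge0}$ be Lipschitz and zero on $\partial\mathcal C$. Put $\sigma_i:=\rho\pi_i$. We call $\rho$ a *robust density function (rDF) for $\pi$ with margin $r$* if, almost everywhere in $\Omega$,

$$\operatorname{div}(\rho\hat F)\ \ge\ \mu+r\sum_{i\in\mathcal I}\bigl(\|\nabla\sigma_i\|+|\sigma_i|\bigr). \tag{5}$$

For additive errors, (5) reads

$$\langle\nabla\rho,\hat F\rangle+(\operatorname{div}\hat F-r)\rho\ \ge\ r\|\nabla\rho\|+\mu .$$

This is the robust CBF constraint (2) with slack $\mu$, in which the decay rate is no longer free but equals $\operatorname{div}\hat F-r$. Since $\rho\hat F=\sum_i\sigma_i\hat f_i$, condition (5) is convex in $(\sigma_0,\dots,\sigma_m)$, as in [11].

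The next lemma is the reason that (5) may fail on a small set. It is proven in Appendix A.

**Lemma 2** (Leakage inequality). *For every policy and every Lipschitz $\rho\ge0$ that vanishes on $\partial\mathcal C$, it holds that $\int_{\mathcal A}\operatorname{div}(\rho F)\,dx\le0$.*

### B. Calibration with Sampled States

Draw $n$ independent states from a density $\nu$ that is positive on $\Omega$. Evaluate (4) at these states, and let $r$ be the threshold of Lemma 1.

**Assumption 1.** There are known $R,D\ge0$ such that, on $\Omega$ and for $i\in\mathcal I$, we have $\|\varepsilon_i\|\le R$ and $\operatorname{div}\varepsilon_i\ge-D$. For $i\ne0$, we also have $\operatorname{div}\varepsilon_i\le D$.

These bounds may be loose, since the controller is robustified only against $r$. If the $\varepsilon_i$ are $L$-Lipschitz, one can take $D=dL$. Define

$$\Lambda(\pi,\rho):=\operatorname*{ess\,sup}_{\Omega}\ \frac1\nu\sum_{i\in\mathcal I}\bigl(R\|\nabla\sigma_i\|+D|\sigma_i|\bigr).$$

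**Theorem 1** (One-shot certificate). *Let Assumption 1 hold. With probability at least $1-\delta$ over the calibration data,*

$$\operatorname{Risk}(\pi)\le\beta\,\Lambda(\pi,\rho)$$

*holds simultaneously for all policies $\pi$ and all rDFs $\rho$ for $\pi$ with margin $r$.*

The proof is in Appendix A. The pair $(\pi,\rho)$ may depend on the data in any way, so policy updates need no recalibration. With $k=n$, the risk is at most $\alpha$ once $n\ge\Lambda\ln(1/\delta)/\alpha$. The theorem remains true if $s$ is replaced by a measured upper bound.

### C. Calibration with Noisy Trajectories

Theorem 1 needs derivatives of the error and the constants $R$ and $D$. Noise during calibration removes both requirements.

**Assumption 2.** The error is additive, and any known signal can be added to $\dot x$ during calibration. The density $\nu$ is smooth and positive on a bounded open set $O\supseteq\operatorname{int}\mathcal C$ with $\nu(O)=1$. The diffusion $dY=\nabla\ln\nu(Y)\,dt+\sqrt2\,dW$ never leaves $O$.

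The first part holds in a simulator, or for a fully actuated system with unconstrained calibration inputs. The deployed policy may still be constrained and underactuated.

Cancel the nominal dynamics and record $n$ independent trajectories of

$$dX=\bigl(\nabla\ln\nu(X)+\varepsilon_0(X)\bigr)dt+\sqrt2\,dW,\qquad X_0\sim\nu,\quad t\in[0,1]. \tag{6}$$

As in [1], we assume that the model error is observed along each trajectory. By Itô's formula, its quadratic covariation with the injected noise satisfies

$$\sum_{j=1}^d\bigl[(\varepsilon_0)_j(X),W_j\bigr]_t=\sqrt2\int_0^t\operatorname{div}\varepsilon_0(X_{t'})\,dt'.$$

The score $S:=\max_{t\in[0,1]}s(X_t)$ is therefore determined by these observations. Let $r$ be its threshold from Lemma 1.

**Theorem 2** (One-shot certificate without constants). *Let Assumption 2 hold. With probability at least $1-\delta$ over the calibration data,*

$$\operatorname{Risk}(\pi)^2\ \le\ 2\beta\,e^{r\sqrt{\ln(1/\beta)}}\int_\Omega\frac{\mu^2+\bar v^2\rho^2}{\nu}\,dx,\qquad \bar v:=r+\max_{\bar\Omega}\|\hat F\|, \tag{7}$$

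*holds simultaneously for all policies $\pi$ and all rDFs $\rho$ for $\pi$ with margin $r$.*

The proof is in Appendix B. Every quantity on the right of (7) is known to the designer. The guarantee transfers even though the calibration and deployment trajectory laws are mutually singular.

*Remark 1 (Safe calibration).* Let $\mathcal C=\{h\ge0\}$, where $h$ is smooth and $\nabla h\ne0$ wherever $h=0$. Take $O=\operatorname{int}\mathcal C$ and $\nu\propto h^2$. The generator of $Y$ maps $-\ln h$ to $-\operatorname{div}(\nabla h)/h-\|\nabla h\|^2/h^2$, which is bounded above. Hence $Y$ never leaves $O$. By Girsanov's theorem, the calibration trajectories (6) are also safe almost surely. The integral in (7) is finite if $\mu/h$ is bounded.

## IV. Optimality and Converse Results

We now show that density functions lose nothing when states are sampled, and that the divergence cannot be dropped from the score. Fix a policy $\pi$ and a margin $r>0$, and let $\bar v$ be as in (7).

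**Assumption 3.** The error is additive, $d\ge3$, and $\pi$ is smooth. The sets $\mathcal C$ and $\mathcal G$ are closures of smooth domains, and $\Omega$ is connected. Both $\mu$ and $\nu$ are probability densities on $\Omega$ that are continuous and positive on $\bar\Omega$. Finally, $R\ge3\bar v$.

The last condition says that the a priori bound allows the error to overpower the controller.

### A. The Exact Sample Complexity

A *test* draws $n$ independent states from $\nu$, observes $\varepsilon_0$ and all its derivatives there, and accepts or rejects $\pi$. It may be randomized and need not use CP.

- It is *valid* if it accepts with probability at most $\delta$ whenever $\varepsilon_0$ satisfies Assumption 1 and $\operatorname{Risk}(\pi)>\alpha$.
- It is *$r$-tolerant* if it accepts almost surely whenever $s\le r$ everywhere.

Let $n^\star(\alpha,D)$ be the least $n$ for which a valid $r$-tolerant test exists, or $\infty$ if there is none. Define

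$$\Gamma(r):=\inf\Bigl\{\max_{\bar\Omega}\frac\rho\nu\ :\ \rho\text{ is an rDF for }\pi\text{ with margin }r\Bigr\},$$

with $\inf\emptyset=\infty$. This is a convex program. Its value is nondecreasing in $r$, and we denote its left limit by $\Gamma(r-)$.

Call a piecewise $C^1$ curve $\xi:[0,t_1]\to\Omega$ *$r$-admissible* if $\sup\|\dot\xi-\hat F(\xi)\|<r$. Define

$$z_r(\xi):=\int_0^{t_1}\mu(\xi(t))\exp\Bigl(\int_t^{t_1}\bigl(r-\operatorname{div}\hat F(\xi(t'))\bigr)dt'\Bigr)dt,\qquad Z(r):=\sup_\xi\frac{z_r(\xi)}{\nu(\xi(t_1))}, \tag{8}$$

where the supremum is over $r$-admissible curves.

**Theorem 3** (Density functions are optimal). *Let Assumption 3 hold. Then*

$$\Gamma(r-)\le\liminf_{\alpha\to0}\liminf_{D\to\infty}\frac{\alpha\,n^\star(\alpha,D)}{D\ln(1/\delta)}\le\limsup_{\alpha\to0}\limsup_{D\to\infty}\frac{\alpha\,n^\star(\alpha,D)}{D\ln(1/\delta)}\le\Gamma(r).$$

*The upper bound is attained by accepting when all scores (4) are at most $r$. If the inward normal component of $\hat F$ is at least $r$ on $\partial\mathcal C$, then $\Gamma(r-)=Z(r)$.*

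The proof is in Appendix C. The two ends agree for all but countably many $r$. When they agree and are finite, the theorem states that, in this iterated limit,

$$n^\star\sim\Gamma(r)\,D\ln(1/\delta)/\alpha .$$

Theorem 3 is also a converse theorem. If any valid $r$-tolerant test uses $O(D/\alpha)$ samples, then $\pi$ has an rDF for every smaller margin, and that rDF gives at least as good a constant.

Formula (8) identifies what is costly. The Jacobian of $\hat F$ enters the exponential only through its trace, and expansion of volume reduces the cost. The budget in [1] is instead driven by the rate at which trajectories can separate.

### B. The Norm Score Is Not Sufficient

One might hope to repair the method of [3] by sampling the whole safe set and inflating the margin. The next result, proven in Appendix D, shows the cost of doing so. Note that $r$ may be arbitrarily small compared with the margin used to design $\pi$.

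**Theorem 4.** *Let Assumption 3 hold and let $p\in(0,1)$. There is a constant $c_0$ such that, for every sufficiently large $L$, some smooth $L$-Lipschitz error with $\|\varepsilon_0\|\le R$ on $\Omega$ has the following properties:*

1. *$\nu(\|\varepsilon_0\|>r)\le c_0L^{1-d}$.*
2. *With probability at least $p$, the true trajectory leaves $\mathcal C$ before reaching $\mathcal G$.*

*Consequently, suppose that a test is valid at a level $\alpha<p$ for all $L$-Lipschitz errors bounded by $R$, and accepts whenever all observed norms are at most $r$. Then it needs $n\ge L^{d-1}\ln(1/\delta)/(2c_0)$ samples.*

If $\Gamma(r)<\infty$, the test based on (4) is valid for the same errors with $O(L)$ samples.

## V. Case Studies

Both case studies are analytical. Their proofs are in Appendix E.

### A. Robust CBF-QP and CLF-QP Policies

Suppose that $\bar u:=\sup_{u\in\mathcal U}\sum_{i\in\mathcal I}|u_i|$ is finite. For additive errors, $\bar u=1$. Define the compression rate of a policy by

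$$\Delta:=\operatorname*{ess\,sup}_\Omega\Bigl[r\sum_{i\in\mathcal I}\bigl(|\pi_i|+\|\nabla\pi_i\|\bigr)-\operatorname{div}\hat F\Bigr]_+ .$$

**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-\delta$, the following hold for all policies.*

*(Safety). Let $\mathcal C=\{h\ge0\}$, $\mathcal G=\emptyset$, and $\mu\le Mh$. If $\pi$ enforces (2) with margin $\bar ur$, then for $b:=\gamma+\Delta$ and every $T>0$,*

$$\mathbb P\bigl(x(t)\in\mathcal C\ \ \forall t\in[0,T]\bigr)\ge1-\beta M\Lambda(\pi,h)\frac{e^{bT}-1}{b}.$$

*(Stability). Let $\mathcal C=\{V\le V_{\max}\}$ and $\mathcal G=\{V\le V_{\min}\}$ with $0<V_{\min}<V_{\max}$. If $\pi$ enforces (3) on $\Omega$ with margin $\bar ur$, then $\operatorname{Risk}(\pi)\le\beta\Lambda(\pi,\rho)$ for*

$$\rho:=\|\mu\|_\infty\bigl((V_{\max}/V)^{(\Delta+1)/c}-1\bigr).$$

Thus the QP policies of [1], [3], when Lipschitz on $\bar\Omega$, can be certified after one calibration and with no small-gain condition. These sample sizes can be exponential in $\Delta$. The next case shows that a suitable design avoids this.

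### B. Controllable Linear Models with Nonlinear Errors

Let $\hat f=Ax+Bu$ with $(A,B)$ controllable and $\mathcal U=\mathbb R^m$, and let the error be additive. Choose $\lambda>0$ such that $-(A+\lambda I)$ is Hurwitz. As in Bass's classical design, let $P\succ0$ solve

$$(A+\lambda I)P+P(A+\lambda I)^\top=BB^\top .$$

We use coordinates in which $P=I$, and all norms refer to them. The minimum-norm CLF-QP for $V=\|x\|^2$, with rate $2\lambda$ and zero margin, is $\pi(x)=-\tfrac12B^\top x$. It places all poles on one vertical line.

**Corollary 2.** *Let $\mathcal C$ and $\mathcal G$ be the centered balls of radii $1$ and $\eta\in(0,1)$. Let $\mu$ be uniform on $\mathcal C$, and let $\nu\propto\|x\|^{-d-1}$ on $\Omega$. For every $r\le\lambda\eta/(d+2)$, the policy $\pi$ has an rDF with margin $r$ and*

$$\Lambda(\pi,\rho)\le\frac{D}{\lambda\eta}+\frac{(d+1)R}{\lambda\eta^2}.$$

The required model accuracy is of order $1/d$, and the sample size is linear in $d$ and $D$. No parametric structure is imposed on the error.

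## VI. Conclusion

We showed that the circular dependence between a conformal margin and its policy can be removed in one calibration, by scoring the divergence of the model error and certifying the policy with a robust density function. With sampled states, the method is asymptotically optimal under Assumption 3. With noisy trajectories, it needs no a priori constants under Assumption 2.

Our lower bounds concern independently sampled states. They do not apply to methods that run the final policy on the true system. Extending Theorem 2 to input-dependent errors or underactuated calibration remains open.

## References

[1] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, "Robust conformal CBF and CLF controllers via iterative policy updates," arXiv:2606.15366, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

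[3] T.-W. Hsu and H. Tsukamoto, "Statistical guarantees in data-driven nonlinear control: Conformal robustness for stability and safety," *IEEE Control Syst. Lett.*, vol. 9, 2025.

[4] O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, "Safe planning in interactive environments via iterative policy updates and adversarially robust conformal prediction," arXiv:2511.10586, 2025.

[5] V. Li, B. Chen, Y. Mao, Q. Lei, and Z. Deng, "Performative risk control: Calibrating models for reliable deployment under performativity," arXiv:2505.24097, 2025.

[6] A. Mahrous and R. Di Pietro, "Conformal prediction at performative equilibrium: The price of performativity," arXiv:2611.05277, 2026.

[7] D. Prinster et al., "Conformal policy control," arXiv:2603.02196, 2026.

[8] P. S. Trakas, O. Mirzaeedodangeh, and L. Lindemann, "Anytime-valid certification of robustness margins for safe control via e-values," arXiv:2610.23746, 2026.

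[9] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518, 2026.

[10] A. Rantzer, "A dual to Lyapunov's stability theorem," *Syst. Control Lett.*, vol. 42, 2001.

[11] S. Prajna, P. A. Parrilo, and A. Rantzer, "Nonlinear control synthesis by convex optimization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[12] S. Prajna and A. Rantzer, "Convex programs for temporal verification of nonlinear dynamical systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[13] A. Rantzer, "A converse theorem for density functions," in *Proc. IEEE Conf. Decis. Control*, 2002.

[14] T. Dai and M. Sznaier, "A semi-algebraic optimization approach to data-driven control of continuous-time nonlinear systems," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[15] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

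[16] S. Liu, D. Liberzon, and V. Zharnitsky, "Almost Lyapunov functions for nonlinear systems," *Automatica*, vol. 113, 2020.

[17] D. Z. Huang, J. Huang, and Z. Lin, "Convergence analysis of probability flow ODE for score-based generative models," arXiv:2404.09730, 2024.

[18] B. Fuglede, "Extremal length and functional completion," *Acta Math.*, vol. 98, 1957.

[19] M. Aizenman, "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$," *Duke Math. J.*, vol. 45, 1978.

[20] V. Vovk, "Conditional validity of inductive conformal predictors," in *Proc. Asian Conf. Mach. Learn.*, 2012.

[21] M. Fukushima, Y. Oshima, and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.

[22] M. W. Hirsch, *Differential Topology*. Springer, 1976.

## Appendix A. Leakage Inequality and Sampled States

*Proof of Lemma 2.* Extend $F$ to a Lipschitz field on $\mathbb R^d$. Its flow $\varphi_t$ is bi-Lipschitz. By Liouville's formula, its Jacobian determinant is, almost everywhere,

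$$J_t(x)=\exp\int_0^t\operatorname{div}F(\varphi_{t'}(x))\,dt'.$$

Let $\zeta(x)\in(0,\infty]$ be the exit time from $\Omega$, and let $q:=\operatorname{div}(\rho F)$, which is bounded. For almost every $x$ and almost every $t<\zeta(x)$,

$$\frac{d}{dt}\bigl[\rho(\varphi_t(x))J_t(x)\bigr]=q(\varphi_t(x))J_t(x). \tag{9}$$

Put $\mathcal A_t:=\varphi_t(\mathcal A\cap\{\zeta>t\})$. A failing trajectory still fails when restarted at a later point in $\Omega$, so $\mathcal A_t\subseteq\mathcal A$. If $x\in\mathcal A$ and $\zeta(x)<\infty$, the exit is through $\partial\mathcal C$, where $\rho=0$.

Integrate (9) up to $\min\{t,\zeta(x)\}$ and then over $x\in\mathcal A$. A change of variables gives

$$\int_0^t\int_{\mathcal A_{t'}}q\,dx\,dt'=\int_{\mathcal A_t}\rho\,dx-\int_{\mathcal A}\rho\,dx\le0 .$$

As $t'\to0$, we have $J_{t'}\to1$ uniformly and $\mathcal A\cap\{\zeta>t'\}\uparrow\mathcal A$. Hence the volume of $\mathcal A\setminus\mathcal A_{t'}$ tends to zero. Dividing by $t$ and letting $t\to0$ proves the claim. ∎

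*Proof of Theorem 1.* Let $\mathcal B:=\{s>r\}$. By Lemma 1, $\nu(\mathcal B)\le\beta$ with probability at least $1-\delta$. This event involves no policy. For every $\pi$ and every Lipschitz $\rho\ge0$,

$$\operatorname{div}(\rho F)-\operatorname{div}(\rho\hat F)=\sum_{i\in\mathcal I}\bigl(\langle\nabla\sigma_i,\varepsilon_i\rangle+\sigma_i\operatorname{div}\varepsilon_i\bigr). \tag{10}$$

Use $s\le r$ outside $\mathcal B$. On $\mathcal B$, use Assumption 1 and $\sigma_0\ge0$. This gives

$$\operatorname{div}(\rho F)\ge\operatorname{div}(\rho\hat F)-r\sum_{i\in\mathcal I}\bigl(\|\nabla\sigma_i\|+|\sigma_i|\bigr)-\Lambda(\pi,\rho)\,\nu\mathbf 1_{\mathcal B}. \tag{11}$$

For an rDF, the right side is at least $\mu-\Lambda\nu\mathbf 1_{\mathcal B}$. Integrating over $\mathcal A$ and applying Lemma 2 yields

$$\operatorname{Risk}(\pi)\le\Lambda(\pi,\rho)\,\nu(s>r). \tag{12}$$

The theorem follows. ∎

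## Appendix B. Noisy Trajectories and Capacity

Let $H$ be the closure of $C_c^\infty(O)$ under the inner product

$$(\phi,\psi)_H:=\int(\phi\psi+\langle\nabla\phi,\nabla\psi\rangle)\,d\nu .$$

It is the Dirichlet space of $Y$. Since $Y$ never leaves $O$ and $\nu$ is finite, $\nu$ is stationary for $Y$ and $1\in H$.

We use the following fact [21, Lemmas 2.1.1 and 4.2.1]. Let $\mathcal B\subseteq O$ be open, with hitting time $\tau_{\mathcal B}$, and put $\phi(x):=\mathbb E_x[e^{-\tau_{\mathcal B}}]$ for the process $Y$. Then $\phi\in H$, $0\le\phi\le1$, and $\phi=1$ on $\mathcal B$. Moreover, $(\phi,\psi)_H=(\phi,\phi)_H$ for every $\psi\in H$ that equals one on $\mathcal B$. Taking $\psi=1$ gives

$$\int(\phi^2+\|\nabla\phi\|^2)\,d\nu=\int\phi\,d\nu . \tag{13}$$

*Proof of Theorem 2.* Condition on calibration data for which the conclusion of Lemma 1 holds. The set $\mathcal B:=\{x\in O:s(x)>r\}$ is open, and a new trajectory of (6) satisfies $\mathbb P_X(\tau_{\mathcal B}<1)\le\beta$.

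*Removing the unknown drift.* Before $\tau_{\mathcal B}$, the drifts of $X$ and $Y$ differ by at most $r$. By Girsanov's theorem, the likelihood ratio $\mathcal L$ of $Y$ with respect to $X$, stopped at $\min\{\tau_{\mathcal B},1\}$, satisfies $\mathbb E\mathcal L^a\le e^{a(a-1)r^2/4}$ for $a>1$. Hölder's inequality gives

$$\mathbb P_Y(\tau_{\mathcal B}<1)\le\beta\exp\Bigl(\frac{\ln(1/\beta)}a+\frac{(a-1)r^2}4\Bigr).$$

Take $a=1+2\sqrt{\ln(1/\beta)}/r$, or let $a\to\infty$ if $r=0$. The probability is then at most $\tilde\beta:=\beta e^{r\sqrt{\ln(1/\beta)}}$.

By stationarity, the same bound holds for a visit to $\mathcal B$ during each interval $[j,j+1)$. Therefore (13) gives

$$(\phi,\phi)_H\le\tilde\beta\sum_{j\ge0}e^{-j}\le2\tilde\beta . \tag{14}$$

*Cutting $\mathcal B$ out of the certificate.* Fix $(\pi,\rho)$ for which the integral in (7) is finite. We may assume $\bar v>0$, since otherwise (5) forces $\mu(\Omega)=0$. Then $\int_\Omega\rho^2/\nu<\infty$.

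Approximate $\phi$ in $H$ by smooth compactly supported functions and clip them to $[0,1]$. Along a subsequence, the resulting Lipschitz functions $\phi_j$ converge to $\phi$ almost everywhere, and their gradients converge weakly in $L^2(\nu)$. Lemma 2 applied to $\rho(1-\phi_j)$ gives

$$\int_{\mathcal A}(1-\phi_j)\operatorname{div}(\rho F)\,dx\le\int_{\mathcal A}\rho\,\langle F,\nabla\phi_j\rangle\,dx .$$

Since $F$ and $\operatorname{div}(\rho F)$ are bounded, we can pass to the limit on both sides.

On $\mathcal B$, both $1-\phi$ and $\nabla\phi$ vanish. Outside $\mathcal B$, we have $\|F\|\le\bar v$, and (5) and (10) give $\operatorname{div}(\rho F)\ge\mu$. Hence

$$\mu(\mathcal A)\le\int_\Omega\bigl(\mu\phi+\bar v\rho\|\nabla\phi\|\bigr)dx .$$

The Cauchy–Schwarz inequality and (14) yield (7). ∎

## Appendix C. Proof of Theorem 3

### A. Upper bound

Let $\rho$ be an rDF with margin $r$, and accept when all scores are at most $r$. This test is $r$-tolerant. If the risk exceeds $\alpha$, then (12) gives $\nu(s>r)>\alpha/\Lambda$, so the test accepts with probability at most $e^{-n\alpha/\Lambda}$. Thus $n^\star\le\lceil\Lambda\ln(1/\delta)/\alpha\rceil$.

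As $D\to\infty$, we have $\Lambda/D\to\max\rho/\nu$. Taking the infimum over $\rho$ proves the upper bound.

### B. Every admissible curve gives a lower bound

Let $N$ denote the iterated lower limit in the theorem. We show that

$$N\ge Z(r_2)\qquad\text{for all }0<r_2<r. \tag{15}$$

Fix an $r_2$-admissible curve $\xi$. Mollification in time preserves admissibility at small scales, because balls are convex and $\hat F$ is continuous. For $d\ge3$, embeddings are $C^1$-dense among smooth arcs [22, Ch. 2]. The ratio in (8) is continuous under uniform convergence, so we may assume that $\xi$ is a smooth embedding.

*Realizing the curve with score at most $r$.* Extend the arc slightly at both ends within $\Omega$. Use tubular coordinates $x=\xi(t)+\sum_jy_jn_j(t)$, where $n_1,\dots,n_{d-1}$ is an orthonormal normal frame.

Choose smooth functions $e(t)$ and $\kappa(t)$, compactly supported in the extended interval, with $\|e\|\le r_2$ and $0\le\kappa\le r_2$. Require that $e=\dot\xi-\hat F(\xi)$ and $\kappa=r_2$ on $[0,t_1]$. Define the skew-symmetric matrix field

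$$K:=y_1(en_1^\top-n_1e^\top)+y_2\langle e,n_1\rangle(n_1n_2^\top-n_2n_1^\top).$$

On the arc, $K=0$ and $\nabla y_j=n_j$, so the row-wise divergence of $K$ equals $e$ there.

For small $\eta>0$, choose a smooth cutoff $\chi(\|y\|)\in[0,1]$ that equals one near zero, vanishes for $\|y\|\ge\eta$, and satisfies $\|y\|\,|\chi'|\le\eta$. A slowly varying function of $\ln\|y\|$ has these properties. Set

$$w:=\operatorname{div}(\chi K)-\chi\kappa y_1n_1 .$$

The first term is divergence-free because $K$ is skew-symmetric. Since $K=O(\|y\|)$,

$$w=\chi e+O(\eta),\qquad \operatorname{div}w=-\chi\kappa+O(\eta),$$

and both remainders vanish on the arc.

Fix $\eta$ so small that the error $w$ has score at most $r$ everywhere. The field $F:=\hat F+w$ has $\xi$ as a trajectory, and $\operatorname{div}F=\operatorname{div}\hat F-r_2$ along it.

*The probability carried by a thin tube.* Let $x_1:=\xi(t_1)$ and $z:=z_{r_2}(\xi)$. Take a small disc centered at $x_1$ and normal to $F(x_1)\ne0$. Since $\xi$ is embedded, the flow map $(\tau,y)\mapsto\varphi_\tau(y)$ gives coordinates on a tube in $\Omega$. Here $y$ now ranges over the disc and $\tau\in[-t_1,\tau_0]$ for some $\tau_0>0$. In these coordinates, $F=\partial_\tau$.

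The volume element is $j(\tau,y)\,d\tau\,dy$, where

$$j(\tau,y)=j(0,y)\exp\int_0^\tau\operatorname{div}F(\varphi_{\tau'}(y))\,d\tau'.$$

Put $j_0:=j(0,x_1)$. By (8), the part $\tau\le0$ of the tube over a centered disc of area $a$ has $\mu$-measure $(1+o(1))aj_0z$ as $a\to0$.

Fix $\theta>0$ and take $a:=(1+\theta)\alpha/(j_0z)$. For small $\alpha$, this measure exceeds $\alpha$.

*Blocking the tube.* Choose a smooth $\psi(y)\in[0,1]$ that equals one on this disc and is supported in the centered disc of area $(1+\theta)a$. Choose a smooth $g:\mathbb R\to[0,1]$ that is supported in $[0,1+2\theta]$, attains the value one, and satisfies $g'\le1/(1+\theta)$. Define

$$F':=\bigl(1-\psi(y)g(D\tau)\bigr)F,\qquad w':=F'-\hat F .$$

Then $\|w'\|\le\bar v\le R$. Also, $\operatorname{div}w'\ge-D/(1+\theta)-O(1)\ge-D$ for large $D$. Thus $w'$ satisfies Assumption 1.

Trajectories that start in the part of the tube considered above cannot cross the disc of equilibria on which $\psi g=1$. They remain in $\Omega$ forever, so the risk under $w'$ exceeds $\alpha$.

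For small $\alpha$ and large $D$, the errors $w$ and $w'$ agree outside a closed set of $\nu$-measure at most

$$p_D:=(1+2\theta)^4\,\frac{\alpha\,\nu(x_1)}{Dz}.$$

An $r$-tolerant test accepts almost surely under $w$. Under $w'$, it sees the same data whenever all samples miss this set. Validity therefore forces $(1-p_D)^n\le\delta$.

Let $D\to\infty$, then $\alpha\to0$, and then $\theta\to0$. This gives $N\ge z/\nu(x_1)$ and proves (15).

### C. From curves to a density function

Let $n_{\rm in}$ be the inward unit normal of $\partial\mathcal C$. Suppose that $\langle\hat F,n_{\rm in}\rangle<r$ at some $x_0\in\partial\mathcal C$. The constant error $-rn_{\rm in}(x_0)$ has score $r$ and makes the flow point outward near $x_0$. Its risk is positive, so $n^\star=\infty$ for small $\alpha$ and the lower bound holds.

We may therefore assume that $\langle\hat F,n_{\rm in}\rangle\ge r$ on $\partial\mathcal C$. We show that

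$$\Gamma(r_1)\le Z(r_2)\qquad\text{for all }0<r_1<r_2<r. \tag{16}$$

Assume $Z(r_2)<\infty$. Let $\rho^*(x)$ be the supremum of $z_{r_2}(\xi)$ over $r_2$-admissible curves that end at $x$. Then $0\le\rho^*\le Z(r_2)\nu$. Small translations of an admissible curve are admissible, so $\rho^*$ is lower semicontinuous and hence measurable.

*Smoothing.* Take a smooth vector field $\mathbf n$ that points strictly into $\Omega$ on $\partial\Omega$. For small $\eta>0$, the map $\Theta(x):=x+\eta\mathbf n(x)$ sends $\bar\Omega$ into $\Omega$. Choose $\eta'\in(0,\eta]$ such that each ball $U_x$ of radius $2\eta'$ around $\Theta(x)$ lies in $\Omega$. Let $\bar\rho$ be the mollification of $\rho^*$ at radius $\eta'$, and put $\rho:=\bar\rho\circ\Theta$.

Fix $\theta\in(0,1)$. For $x\in\bar\Omega$ and $\|e\|\le r_1$, define

$$v:=\Theta'(x)(\hat F(x)+e),\qquad a:=r_1-\operatorname{div}\hat F(x),$$

where $\Theta'$ is the Jacobian of $\Theta$. If $\eta$ is small, uniform continuity gives the following bounds on $U_x$, for all $x$ and $e$:

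$$\sup\|v-\hat F\|<r_2,\qquad r_2-\operatorname{div}\hat F\ge a,\qquad\mu\ge(1-\theta)\mu(x),\qquad\nu\le(1+\theta)\nu(x).$$

An admissible curve ending at a point $y$ within distance $\eta'$ of $\Theta(x)$ can thus be extended with constant velocity $v$. By (8), for small $t>0$,

$$\rho^*(y+tv)\ge e^{at}\rho^*(y)+(1-\theta)\mu(x)\int_0^te^{at'}dt'.$$

Average over $y$ with the mollifier and differentiate at $t=0$. This gives

$$\langle\nabla\rho(x),\hat F(x)+e\rangle\ge a\rho(x)+(1-\theta)\mu(x).$$

Minimizing over $e$ shows that $\rho/(1-\theta)$ satisfies (5) with margin $r_1$. Moreover, $\rho\le(1+\theta)Z(r_2)\nu$.

*The boundary condition.* Let $h(x):=\operatorname{dist}(x,\partial\mathcal C)$ and $\tilde\rho:=\min\{\rho/(1-\theta),Mh\}$. For large $M$, the second term is active only in a thin layer along $\partial\mathcal C$. In that layer,

$$\operatorname{div}(Mh\hat F)-r_1(M\|\nabla h\|+Mh)\ge M(r-r_1)/2\ge\mu .$$

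Almost everywhere, $\tilde\rho$ has the value and gradient of one of its two terms. It is therefore an rDF with margin $r_1$. Letting $\theta\to0$ proves (16).

Inequalities (15) and (16) give $N\ge\Gamma(r-)$. Finally, apply (15) and the upper bound at a margin $r_3\in(r_2,r)$. This gives $\Gamma(r_1)\le Z(r_2)\le\Gamma(r_3)$. The function $Z$ is left-continuous because admissibility is a strict inequality. Hence $\Gamma(r-)=Z(r)$. ∎

## Appendix D. Proof of Theorem 4

We use an error of norm at most $r$ to funnel most trajectories into thin channels, and a large error only along those channels. Extend $\hat F$ smoothly beyond $\bar\Omega$, and fix a small $\theta>0$.

*Cylinders.* For $x_0\in\Omega$, choose $v\ne0$ with $\|v-\hat F(x_0)\|\le r/4$. Write $x=x_0+\tau v/\|v\|+y$ with $y\perp v$, and consider

$$Q:=\{|\tau|\le\ell,\ \|y\|\le\theta r\ell/(3\bar v)\}.$$

For small $\ell$, we have $Q\subset\Omega$ and $\|\hat F-v\|\le r/2$ on $Q$. All these cylinders have the same shape. By Vitali's covering theorem, finitely many disjoint ones cover $\Omega$ up to volume $\theta$. We write $aQ$ for the dilation of $Q$ by $a$ about its center.

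*Funnels.* For each chosen cylinder, take a smooth cutoff $\chi\in[0,1]$ that is supported in $Q$ and equals one on $(1-\theta)Q$. For small $\eta>0$, set

$$F^0:=\hat F+\chi\Bigl(v-\hat F-\frac r2\,\frac{y}{\sqrt{\|y\|^2+\eta^2}}\Bigr)$$

on $Q$, and set $F^0:=\hat F$ outside the cylinders. Then $\|F^0-\hat F\|\le r$.

Within $(1-\theta)Q$, we have $\dot\tau=\|v\|\le\bar v$. The distance $\|y\|$ is nonincreasing, and it decreases at rate at least $r/3$ while $\|y\|\ge\eta$. A trajectory from $(1-4\theta)Q$ therefore enters $\{\|y\|\le\eta\}$ while $\tau$ advances by at most $\theta\ell$. At that time, $\tau\le(1-3\theta)\ell$.

*Channels.* The complement of the cylinders in $\Omega$ is connected. Continue each axis straight through its forward face, and then through this complement and across $\partial\mathcal C$. Since $d\ge3$, these arcs can be chosen smooth, embedded, and pairwise disjoint. Extend $(\tau,y)$ to tubular coordinates along each arc, with $\tau$ the arclength.

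In each tube, define

$$F:=(1-\psi)F^0+\psi\|v\|\partial_\tau,\qquad\psi:=\psi_1(\tau)\,\psi_2(\|y\|/\eta),$$

and set $F:=F^0$ elsewhere. Both cutoffs are smooth with values in $[0,1]$. The function $\psi_2$ equals one on $[0,1]$ and vanishes beyond $2$. The function $\psi_1$ rises from zero to one on $[(1-3\theta)\ell,(1-2\theta)\ell]$ and returns to zero only outside $\mathcal C$. For small $\eta$, the tubes are disjoint and avoid $\mathcal G$ and the other cylinders.

While $\psi_1$ rises, we still have $\dot\tau=\|v\|$ and $\|y\|$ is nonincreasing. After that, a trajectory with $\|y\|\le\eta$ follows its channel out of $\mathcal C$. Hence every initial state in a cylinder $(1-4\theta)Q$ leaves $\mathcal C$ before reaching $\mathcal G$.

The remaining states have volume at most $\theta+4d\theta\operatorname{vol}(\Omega)$. Since $\mu$ is bounded, the second property holds once $\theta$ is small.

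*Size of the error.* Fix this $\theta$, the cylinders, and the arcs. For small $\eta$, the error $\varepsilon_0:=F-\hat F$ has norm at most $3\bar v\le R$ on $\Omega$ and Lipschitz constant $O(1/\eta)$. Its norm exceeds $r$ only in the tubes, whose total volume is $O(\eta^{d-1})$. Taking $\eta$ to be a suitable multiple of $1/L$ proves the first property.

A test as in the theorem accepts this error with probability at least $(1-c_0L^{1-d})^n$. This must be at most $\delta$, which gives the sample bound once $c_0L^{1-d}\le1/2$. ∎

## Appendix E. Derivations for the Case Studies

*Proof of Corollary 1.* We work on the event $\nu(\mathcal B)\le\beta$. For every Lipschitz $\rho\ge0$, the product rule gives

$$\operatorname{div}(\rho\hat F)-r\sum_{i\in\mathcal I}\bigl(\|\nabla\sigma_i\|+|\sigma_i|\bigr)\ge\langle\nabla\rho,\hat F\rangle-\bar ur\|\nabla\rho\|-\Delta\rho. \tag{17}$$

*Safety.* Take $\rho=h$. By (2), (11), and (17),

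$$q:=\operatorname{div}(hF)+bh\ge-\Lambda(\pi,h)\,\nu\mathbf 1_{\mathcal B}.$$

For almost every $x$ with $\zeta(x)\le T$, equation (9) gives

$$-h(x)=\int_0^{\zeta(x)}e^{bt}q(\varphi_t(x))J_t(x)\,dt .$$

Integrating over these $x$ and changing variables yields

$$\int_{\{\zeta\le T\}}h\,dx\le\beta\Lambda(\pi,h)\int_0^Te^{bt}dt .$$

The claim follows from $\mu\le Mh$.

*Stability.* Put $U:=\|\mu\|_\infty(V_{\max}/V)^{(\Delta+1)/c}$, so that $\rho\le U$ and $\mu\le U$ on $\Omega$. By (3), the right side of (17) is at least $(\Delta+1)U-\Delta\rho\ge\mu$. Thus $\rho$ is an rDF, and (12) applies. ∎

*Proof of Corollary 2.* Since $P=I$, the matrix $A+\lambda I-\frac12BB^\top$ is skew-symmetric. Hence $\langle x,\hat F\rangle=-\lambda\|x\|^2$ and $\operatorname{div}\hat F=-\lambda d$. Let $\omega_d$ be the volume of the unit ball, and set

$$\rho(x):=\frac{\|x\|^{-d-1}-1}{\lambda d\,\omega_d}.$$

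On $\Omega$, direct computation gives

$$\operatorname{div}(\rho\hat F)=\frac1{\omega_d}+\frac{\|x\|^{-d-1}}{d\,\omega_d},\qquad\rho+\|\nabla\rho\|\le\frac{d+2}{\lambda\eta}\cdot\frac{\|x\|^{-d-1}}{d\,\omega_d}.$$

Since $\mu=1/\omega_d$, condition (5) holds for $r\le\lambda\eta/(d+2)$.

Finally, $\int_\Omega\|x\|^{-d-1}dx\le d\omega_d/\eta$. Therefore $\rho/\nu\le1/(\lambda\eta)$ and $\|\nabla\rho\|/\nu\le(d+1)/(\lambda\eta^2)$, which gives the bound on $\Lambda$. ∎
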